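\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Forgetting in Plain Sight:\\ Robust and Efficient Data Deletion for $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ginart, Guan, Valiant and Zou showed that $k$-means quantized to an $\epsilon$-lattice supports $m$ random deletions in expected time $O(m^2d^{5/2}/\epsilon)$, with loss $O(\log k)$ times the optimum plus a quantization error. They asked for deletion that stays both exact and efficient when an adversary reads the learner's state and chooses the requests. We give such an operation. For fixed $k$ and $\delta$, it serves $m$ adversarial requests in expected time $O(m d^2\log(1/\epsilon))$, with expected loss $1+\delta$ times the optimum plus no larger a quantization error. If datapoints carry identifiers, it handles $n$ arbitrary real points in time $O(md\log n\,(\log^*n)^2)$ with no quantization error. We also give a robust deletion operation for unmodified $k$-means++ seeding, whose cost is polynomial in $k$ and, on lattice data, optimal in $n$.
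\end{abstract}

\section{Introduction}

Imagine that a medical registry clusters its participants and promises to remove anyone who withdraws. Someone with read access to the server can test this promise as follows.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}\small\ttfamily
1. Read the stored model and its metadata.\\
2. Request the deletion of a point that was used as an initial centroid.\\
3. Repeat.
\end{minipage}}
\end{center}

Ginart, Guan, Valiant and Zou \cite{ggvz} describe this attack on their own algorithm, Q-$k$-means. Their main theorem \cite[Theorem 4.1]{ggvz} says that, for $n$ points in $[0,1]^d$, Q-$k$-means supports $m$ deletions in expected time $O(m^2d^{5/2}/\epsilon)$. Here $k$ is a constant and $\epsilon$ is the granularity of a lattice. Writing $\LL^*$ for the optimal loss, their guarantee on the loss $\LL$ is
\begin{equation}\label{eq:old}
\E\LL\le(8\ln k+16)\LL^*+\epsilon\sqrt{nd(8\ln k+16)\LL^*}+\tfrac14nd\epsilon^2 .
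\end{equation}
The runtime analysis draws the requests uniformly at random. Under the attack above, every request causes a full retraining. Their second algorithm, DC-$k$-means, remains fast under attack, but its deletions are no longer exact. This led them to a question \cite[Appendix A.1]{ggvz}: \emph{can deletion be both exact and efficient against an adversary who sees the learner's state?}

We show that it can, with a better runtime and a better loss than in their theorem. Our learner stores a deterministic index made of one-dimensional projections of the data. From this index a completely new random model can be drawn while reading very few datapoints. No random choice survives a request, so the adversary gains nothing by seeing it.

There are three contributions.

\textbf{(1)} We improve the deletion time from $O(m^2d^{5/2}/\epsilon)$ to $O(md^2\log(1/\epsilon))$ and the approximation factor from $O(\log k)$ to $1+\delta$, while allowing fully adversarial requests. With identifiers, the time is linear in $d$ and the additive error can be removed (Theorem~\ref{thm:main}).

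\textbf{(2)} We show that $k$-means++ seeding itself has a robust and efficient deletion operation on every dataset (Theorem~\ref{thm:seed}), with a matching lower bound in $n$ for lattice data (Proposition~\ref{prop:lower}).

\textbf{(3)} We obtain optimal amortized time for $n^\alpha$ adversarial deletions for every $\alpha<1$ (Corollary~\ref{cor:amort}). The guarantees of \cite{ggvz} cover only $\alpha\le1/2$.

\section{Related Works}

\paragraph{Exact Deletion for Clustering}
The closest result is that of Pan et al.\ \cite{pan}, who keep the $k$-means++ seeds and resample only when a seed is deleted. A uniformly random request then costs $O(k^2d)$ in expectation, and the approximation factor is $O(\log k)$. Their bound for adversarial removals assumes balanced clusters and limits on outliers, and a request for a seed still costs $\Omega(nd)$. Ullah et al.\ \cite{ullah} place quantization in a general theory of total variation stability. Reddy et al.\ \cite{reddy} give exact replay for a fair version of $k$-means. Their deletions can take linear time, and their distributional guarantee excludes requests that depend on the stored state. Gupta et al.\ \cite{gupta} handle adaptive requests for general learners through differential privacy, obtaining approximate deletion.

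\paragraph{Dynamic Clustering}
Good clusterings can be maintained quickly under updates \cite{hk}, even adaptive ones \cite{bcf}. Indeed, merging randomized coresets along a tree of fixed shape gives exact deletion in polylogarithmic time if the requests are fixed in advance. Such structures keep old random samples, so they are not robust in the sense studied here. Guo et al.\ \cite{guo} achieve a $(1+\delta)$-approximation in adaptive streams in small space, and polynomial update time for a constant approximation to $k$-median. They do not address exact deletion. They preserve all distances to $k$ centers by averaging over $\widetilde O(kd)$ Gaussian maps into about $\log k$ dimensions. Our inequality \eqref{eq:sandwich} is a coarser, one-dimensional form of that idea.

\paragraph{Fast Seeding and Sampling}
Rejection sampling was used to accelerate $k$-means++ by Cohen-Addad et al.\ \cite{clnss} and by Shah et al.\ \cite{shah}. The sampling tree of \cite{shah} allows fast updates, but its rejection rate depends on the dataset. Charikar et al.\ \cite{prone} run $k$-means++ on a single random line and obtain an $\widetilde O(k^4)$-approximation. We also use well-spread subspaces \cite{kashin,is}, uniquely represented trees \cite{morrison,msu}, and sensitivity sampling \cite{ls,fl}. What we add is a uniquely represented index that supports exact $D^2$-sampling for \emph{every} set of $k$ centers, and sensitivity sampling, with an overhead depending only on $k$.

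\section{Problem Formulation}\label{sec:form}

A dataset $D$ is a nonempty multiset of $n$ points in $\R^d$, and sums over $D$ count multiplicity. A \emph{center set} is a nonempty set $C\subset\R^d$ with $|C|\le k$. Its loss is $\LL(C)=\sum_{x\in D}\dist(x,C)^2$, and $\LL^*$ is the least loss. A learning algorithm $A$ produces a \emph{state} $A(D)$, which consists of a model and metadata. We write $D_{-i}$ for $D$ without its $i$-th point.

\begin{definition}[Robust Data Deletion Operation]\label{def:robust}
An operation $R$ is a \emph{robust deletion operation} for $A$ if, for all $D$, all $i$, and every possible value $\mu$ of $A(D)$,
\[
R(D,\mu,i)=_d A(D_{-i}).
\]
The left side is random only through the new coins of $R$.
\end{definition}

This is \cite[Definition A.3]{ggvz} with the conditioning made explicit: an adversary is free to request $i$ only upon seeing $\mu$. The definition composes. After any adaptive sequence of requests, conditioned on those requests and on all earlier states, the new state is distributed as if it had been trained on the remaining data.

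\paragraph{Input Regimes}
We treat three kinds of input together. They differ only in a parameter $h$, the cost of one operation on a search tree.
\begin{center}
\begin{tabular}{llll}
\toprule
Regime & Datapoints & Identifiers & $h$\\
\midrule
(a) & $\{0,\dots,\Delta\}^d$ & none & $d\log(2k\Delta)$\\
(b) & $\{0,\dots,\Delta\}^d$ & distinct, in $\{1,\dots,N\}$ & $\log(2kd\Delta N)$\\
(c) & $\R^d$ & distinct, in $\{1,\dots,N\}$ & $\log(2n)\,(\log^*N)^2$\\
\bottomrule
\end{tabular}
\end{center}
An identifier is part of its datapoint and is deleted with it. Parameters such as $\Delta$ and $N\ge2$ are fixed before training. Arithmetic and fair coin tosses have unit cost; Appendix~\ref{app:supp} gives the details.

\subsection{A General Principle for Robust Deletion}\label{sec:principle}

Suppose the metadata is a deterministic function $I(D)$ of the dataset, and the model is drawn from $I(D)$ by a randomized procedure. To delete, turn $I(D)$ into $I(D_{-i})$, discard the model, and run the procedure again with new coins. This satisfies Definition~\ref{def:robust}, because training on $D_{-i}$ runs the same procedure on the same input. The observation is folklore, and it parallels the link between strong history independence and unique representation \cite{hartline}. The difficulty is to make both steps fast. A single distant point can dominate the loss, so the index must locate such points for centers that have not yet been drawn.

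\section{Robust and Deletion Efficient Clustering}

We give two algorithms. The first reproduces $k$-means++ seeding, and the second refines its output to a nearly optimal clustering. The data structures are in Appendix~\ref{app:alg} and the remaining proofs are in Appendix~\ref{app:math}.

\subsection{Sliced $k$-Means++}

In $k$-means++ seeding, the first seed is a uniform datapoint. Each later seed is drawn with probability proportional to $\dist(x,B)^2$, where $B$ is the list of seeds so far. The process stops when $|B|=k$ or $\LL(B)=0$. Arthur and Vassilvitskii \cite{av} proved that
\begin{equation}\label{eq:av}
\E\LL(B)\le(8\ln k+16)\LL^* .
\end{equation}

Fix a matrix $G$ with rows $g_1,\dots,g_M\in\R^d$. We call $x^{(j)}=\ip{g_j}{x}$ the $j$-th \emph{slice} of $x$, and put
\[
\dist_j(x,C)=\min_{c\in C}|x^{(j)}-c^{(j)}|,\qquad
q_C(x)=\frac1M\sum_{j=1}^M\dist_j(x,C)^2,\qquad
W(C)=\sum_{x\in D}q_C(x).
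\]
In Appendix~\ref{app:spread} we choose $G$, with $M=O(kd\log(2k))$, and a number $\kappa=O(k^2)$ so that
\begin{equation}\label{eq:sandwich}
q_C(x)\le\dist(x,C)^2\le\kappa\,q_C(x)\qquad\text{for all $x\in\R^d$ and all center sets $C$.}
\end{equation}
The matrix depends only on $k$ and $d$. It is a fixed, public part of the algorithm.

The index $I(D)$ has one search tree for each slice. Every node holds the number, the sum and the sum of squares of the slice values below it, and the shape of each tree is determined by $D$. On a line, the points nearest to a given center form an interval. Hence $W(C)$ is a sum of at most $Mk$ range queries, and the same queries let us sample $x$ in proportion to $q_C(x)$. By \eqref{eq:sandwich}, rejection turns this into an exact $k$-means++ step.

\begin{algorithm}[ht]
\caption{Sliced $k$-means++}\label{alg:seed}
\begin{algorithmic}
\STATE \textbf{Input:} index $I(D)$
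\STATE $B\gets$ a list holding one uniform datapoint
\WHILE{$|B|<k$ and $W(B)>0$}
\REPEAT
\STATE Draw $x\in D$ with probability $q_B(x)/W(B)$
\STATE Accept $x$ with probability $\dist(x,B)^2/(\kappa\,q_B(x))$
\UNTIL{$x$ is accepted}
\STATE Append $x$ to $B$
\ENDWHILE
\STATE \textbf{return} $B$
\end{algorithmic}
\end{algorithm}

Training builds the index and runs Algorithm~\ref{alg:seed}. Deletion updates the index and runs the algorithm again.

\paragraph{Deletion Time Complexity}
The following bound needs no assumption on balance, separation or outliers.

\begin{theorem}\label{thm:seed}
In each of regimes (a)--(c), the output of Algorithm~\ref{alg:seed} has exactly the distribution of $k$-means++ seeding. Its deletion operation is robust. From any state, any request is served in expected time
\[
O\bigl(k^3d\log(2k)\,(h+k\log(2k))\bigr).
\]
\end{theorem}

For fixed $k$ and $d$, and lattice data with $\Delta=n^{O(1)}$, this is $O(\log n)$. For uniformly random requests the method of \cite{pan} avoids the logarithm. A simple entropy argument shows that no robust operation can.

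\begin{proposition}\label{prop:lower}
On $n\ge2$ distinct points, every robust deletion operation for $k$-means++ seeding tosses at least $\log_2(n-1)$ fair coins per request in expectation, whatever metadata is stored.
\end{proposition}

\subsection{Sliced $k$-Means}

To improve on the factor in \eqref{eq:av}, we draw a small weighted sample and cluster it. The usual sampling distribution involves the clusters of $B$ in $\R^d$, which the index does not store. It turns out that the clusters in the slices suffice.

In slice $j$, the $k_j\le k$ distinct values $b^{(j)}$, $b\in B$, divide the line into Voronoi intervals, which we call \emph{cells}. Ties go to the left. Each cell contains a seed. Let $n_j(x)$ be the number of datapoints whose $j$-th slice is in the cell of $x^{(j)}$. If $W(B)>0$, then
\begin{equation}\label{eq:p}
p(x)=\frac{q_B(x)}{2W(B)}+\frac1{2M}\sum_{j=1}^M\frac1{k_j\,n_j(x)}
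\end{equation}
is a probability distribution on $D$. A sample $X_1,\dots,X_s$ from $p$ gives the loss estimate
\[
\widehat\LL(C)=\frac1s\sum_{i=1}^s\frac{\dist(X_i,C)^2}{p(X_i)} .
\]
A \emph{$\rho$-solver} is a deterministic procedure that splits this weighted sample into at most $k$ parts whose weighted means $\widehat C$ satisfy $\widehat\LL(\widehat C)\le\rho\min_C\widehat\LL(C)$. Trying all partitions gives a $1$-solver with running time $O(k^ssd)$.

\begin{algorithm}[ht]
\caption{Sliced $k$-means (S-$k$-means)}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} index $I(D)$ \qquad \textbf{Parameters:} sample size $s$, a $\rho$-solver
\STATE $B\gets$ output of Algorithm~\ref{alg:seed}
\STATE \textbf{if} $W(B)=0$ \textbf{then return} $B$
\STATE Draw $X_1,\dots,X_s$ independently from $p$
\STATE $\widehat C\gets$ weighted means found by the solver
\STATE \textbf{if} $W(\widehat C)\le\kappa W(B)$ \textbf{then return} $\widehat C$ \textbf{else return} $B$
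\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Statistical Performance}
The sample size can be taken independent of both $n$ and $d$. The last line of the algorithm limits the harm done by an unlucky sample, so the guarantee holds in expectation.

\begin{proposition}\label{prop:refine}
For $\delta\in(0,1]$ there is $s=\mathrm{poly}(k/\delta)$ such that, in each of regimes (a)--(c), the output of Algorithm~\ref{alg:main} has expected loss at most $(1+\delta)\rho\LL^*$. Its deletion operation is robust. From any state, any request costs expected time $\mathrm{poly}(k/\delta)\cdot dh$, plus at most one call to the solver on $s$ points.
\end{proposition}

\paragraph{Deletion Time Complexity}
We can now state the main result. As in \cite{ggvz}, $k$ is treated as a constant. For parts (i) and (ii), S-$k$-means first rounds the data to a lattice.

\begin{theorem}\label{thm:main}
Fix $k$ and $\delta\in(0,1]$, and let $\epsilon\in(0,1/2]$. In each case below, S-$k$-means has a robust deletion operation, and the bounds hold for any $m<n$ requests chosen adaptively with full knowledge of the state.
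\begin{enumerate}
\item[(i)] For every dataset on $[0,1]^d$, the $m$ deletions take expected time $O(md^2\log(1/\epsilon))$, and
\[
\E\LL\le(1+\delta)\LL^*+\tfrac14nd\epsilon^2 .
\]
\item[(ii)] If the datapoints also have identifiers with $N=n^{O(1)}$, the same loss bound is achieved in expected time $O(md\log(nd/\epsilon))$.
\item[(iii)] For every dataset on $\R^d$ with such identifiers, the bound $\E\LL\le(1+\delta)\LL^*$ is achieved in expected time $O(md\log n\,(\log^*n)^2)$.
\end{enumerate}
The loss bounds hold after training and after each request, for the data then remaining, conditioned on the requests so far and on all earlier states.
\end{theorem}

Part (i) improves the time bound of \cite[Theorem 4.1]{ggvz} in each of $m$, $d$ and $\epsilon$, and it is likewise independent of $n$. Its loss bound improves on \eqref{eq:old}.

\subsection{Amortized Runtime in the Adversarial Online Setting}

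In the online setting of \cite{ggvz}, the learner trains once and then serves $m=\Theta(n^\alpha)$ requests. It is \emph{$\alpha$-deletion efficient} if the total time divided by $m$ is $O(n^{1-\alpha})$. This is optimal for a learner that reads all its data. With $\epsilon=\Theta(n^{-\beta})$, Q-$k$-means meets this bound for random requests when $\alpha\le(1-\beta)/2$.

\begin{corollary}\label{cor:amort}
Fix $k,d,\delta$ and any $\beta>0$, and let $\epsilon=\Theta(n^{-\beta})$. On $[0,1]^d$, S-$k$-means is $\alpha$-deletion efficient in expectation for every $\alpha\in(0,1)$, even under adversarial requests.
\end{corollary}

\section{Discussion}

Our results are theoretical. We have run no experiments, and the constants are large.

\paragraph{Training and Memory}
The index takes $O(nkd\log(2k))$ words, far more than the metadata of Q-$k$-means. For fixed $k$, computing the slices directly costs $O(nd^2)$ at training time. Lemma~\ref{lem:tensor} lowers this to $O(nd^{1+1/t})$ for any fixed $t$.

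\paragraph{Many Clusters}
The constant in Theorem~\ref{thm:main} is exponential in $\mathrm{poly}(k/\delta)$, only because of the exhaustive solver. Theorem~\ref{thm:seed} is polynomial in $k$, and so is Proposition~\ref{prop:refine} with any polynomial-time solver.

\paragraph{The Public Matrix}
A rounded Gaussian matrix is suitable except with exponentially small probability, and this single event covers all datasets and all requests. Exhaustive search also finds a suitable matrix, in time depending only on $k$ and $d$. We do not give a deterministic polynomial-time construction.

\section{Conclusion}

For $k$-means, exact deletion can be robust, fast and nearly optimal in loss all at once. The method is to keep a deterministic index from which retraining is cheap. It remains open whether robust deletion can be made nearly linear in $k$, and which other learning problems admit such an index.

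\appendix

\section{Supplementary Materials}\label{app:supp}

\subsection{Model of Computation}

We charge unit cost for real arithmetic, comparisons, and the initial rounding of a coordinate, as the analysis of Q-$k$-means does. Standard word operations, including finding the highest set bit, have unit cost on words long enough for a pointer, an identifier or an integer of size $\mathrm{poly}(kd\Delta)$. A request names a datapoint, together with its identifier if it has one. Metadata is compared as a labelled linked structure, without regard to memory addresses. Scratch space is erased after each request.

All randomness comes from fair coins. A coin of any given bias takes $O(1)$ expected time: compare a stream of fair bits with the binary expansion of the bias.

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
This is the entropy bound of Knuth and Yao \cite{ky}. Fix the old state and the request. Let $\omega$ be the string of coins tossed. Each possible value of $\omega$ has probability $2^{-|\omega|}$, so the entropy of $\omega$ is $\E|\omega|$. The first seed of the new model is a function of $\omega$. By Definition~\ref{def:robust} it is uniform on $n-1$ points. Hence $\E|\omega|\ge\log_2(n-1)$.
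\end{proof}

\section{Algorithmic Details}\label{app:alg}

\subsection{Choosing the Slices}\label{app:spread}

\begin{definition}
A matrix with rows $g_1,\dots,g_M\in\R^d$ is \emph{$(\tau,\gamma)$-spread} if every $v\in\R^d$ satisfies
\[
\frac1M\sum_j\ip{g_j}{v}^2\le\|v\|^2
\qquad\text{and}\qquad
\#\{j:|\ip{g_j}{v}|<\gamma\|v\|\}\le\tau M .
\]
\end{definition}

Such matrices exist by a standard net argument, in the tradition of \cite{kashin}.

\begin{lemma}\label{lem:spread}
For $\tau\in(0,1/2]$ there is a $(\tau,\tau/192)$-spread matrix with $M=\Theta(d\tau^{-1}\log(1/\tau))$ rows whose entries are multiples of $1/Q$, for an integer $Q=O(\sqrt d/\tau)$.
\end{lemma}

\begin{proof}
Put $u=\tau/24$, $r=u\sqrt\tau/5$, $\xi=d+1$ and $M=\lceil(2/\tau)(d\log_2(3/r)+\xi)\rceil$. Let $\Gamma$ be an $M\times d$ matrix of independent standard Gaussians. Its operator norm exceeds $\sqrt M+\sqrt d+t$ with probability at most $e^{-t^2/2}$ \cite{ds}. Thus $\|\Gamma\|\le3\sqrt M$, except with probability $e^{-M/2}\le2^{-\xi}$.

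Take an $r$-net of the unit sphere with at most $(3/r)^d$ points. For a net point $v'$, each row has $|\ip{\Gamma_j}{v'}|<2u$ with probability at most $2u=\tau/12$. By the Chernoff bound, at least $\tau M/2$ rows do so with probability at most $(e/6)^{\tau M/2}\le2^{-\tau M/2}$. By a union bound, this happens at some net point with probability at most $2^{-\xi}$.

Suppose neither failure occurs, which has probability at least $1-2^{1-\xi}$. Let $v$ be a unit vector and $v'$ a net point within distance $r$. At most $9Mr^2/u^2\le\tau M/2$ rows have $|\ip{\Gamma_j}{v-v'}|>u$. So all but $\tau M$ rows have $|\ip{\Gamma_j}{v}|\ge u$.

Round the entries of $\Gamma/4$ to multiples of $1/Q$, where $Q=\lceil4\sqrt d/u\rceil$. Each row moves by at most $u/8$. For the resulting rows $g_j$, the root mean square of $\ip{g_j}{v}$ is at most $3/4+u/8\le1$. All but $\tau M$ of them have $|\ip{g_j}{v}|\ge u/4-u/8=\tau/192$.
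\end{proof}

The first spread condition forces $\|g_j\|\le\sqrt M$, so there are finitely many candidate matrices. Being spread is a first-order statement about the reals and is therefore decidable. Hence exhaustive search finds such a matrix.

We take $G$ from Lemma~\ref{lem:spread} with $\tau=1/(2k)$, and set $\gamma=1/(384k)$ and $\kappa=2/\gamma^2$. Note that $M\ge kd$.

\begin{lemma}\label{lem:half}
For every $x\in\R^d$ and every center set $C$, at least $M/2$ indices $j$ satisfy $\dist_j(x,C)\ge\gamma\dist(x,C)$. Moreover, \eqref{eq:sandwich} holds.
\end{lemma}

\begin{proof}
For each $c\in C$, at most $M/(2k)$ indices have $|\ip{g_j}{x-c}|<\gamma\|x-c\|$. Discarding all of these proves the first claim, and hence $q_C(x)\ge(\gamma^2/2)\dist(x,C)^2$. If $c$ is the center nearest to $x$, then $q_C(x)\le\frac1M\sum_j\ip{g_j}{x-c}^2\le\|x-c\|^2$.
\end{proof}

The next lemma serves only to speed up training. It follows the tensoring idea of \cite{is}.

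\begin{lemma}\label{lem:tensor}
For fixed positive integers $k$ and $t$, there is a $(1/(2k),\Omega(1))$-spread matrix with $O(d)$ rows that can be applied to a vector in time $O(d^{1+1/t})$. Its entries have a common denominator of size $\mathrm{poly}(d)$.
\end{lemma}

\begin{proof}
Let $G_1$ be $(\tau_1,\gamma_1)$-spread with rows $g_1,\dots,g_{M_1}$, and let $G_2$ be $(\tau_2,\gamma_2)$-spread. We claim that $G_1\otimes G_2$ is $(2\tau_1+\tau_2,\gamma_1\gamma_2/\sqrt2)$-spread. View a unit input as a matrix $V$ with $\|V\|_F=1$, and put $y_j=V^{\top}g_j$. The output consists of the vectors $G_2y_j$. Its mean square is at most $\frac1{M_1}\sum_j\|y_j\|^2\le1$.

Let $J=\{j:\|y_j\|^2<\gamma_1^2/2\}$. Applying the spread of $G_1$ to each column of $V$ gives
\[
(|J|-\tau_1M_1)\gamma_1^2\le\sum_{j\in J}\|y_j\|^2\le|J|\gamma_1^2/2 ,
\]
so $|J|\le2\tau_1M_1$. Applying the spread of $G_2$ to each $y_j$ with $j\notin J$ proves the claim.

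Now use Lemma~\ref{lem:spread} in dimension $\lceil d^{1/t}\rceil$ with $\tau=1/(4tk)$. Take the $t$-th tensor power, pad inputs with zeros, and multiply one tensor factor at a time.
\end{proof}

\subsection{The Index}

A \emph{record} holds a point, its multiplicity, a distinct \emph{tag}, its $M$ slice values, and pointers to its $M$ leaves. In regimes (b) and (c), every datapoint has its own record, tagged by its identifier. In regime (a), equal points share a record, and the tag is the binary encoding of the point.

The leaves of tree $j$ are the records, sorted by the key $(x^{(j)},\mathrm{tag})$. Each node stores the least and greatest key below it (by reference). It also stores the sums $S_0,S_1,S_2$ of $1$, $x^{(j)}$ and $(x^{(j)})^2$ over the datapoints below it.

\begin{lemma}\label{lem:tree}
The trees can be chosen as deterministic functions of $D$, with $O(n)$ nodes each, height $O(h)$, and at most three children per node, so that $I(D)$ can be changed into $I(D_{-i})$ in worst-case time $O(Mh)$. Given the slice values, the index is built in time $O(nMh)$. In regimes (a) and (b) with $h=O(\log n)$, it is built in time $O(nM)$.
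\end{lemma}

\begin{proof}
We find the requested record by computing its first slice and searching the first tree, in time $O(d+h)$. The values at a node are computed from those of its children in constant time. It remains to specify and maintain the shape of one tree.

\emph{Regimes (a) and (b).} The number $Qx^{(j)}$ is an integer of absolute value at most $Q\sqrt{Md}\,\Delta$. After adding a fixed offset and appending the tag, the keys become binary strings of a common length $O(h)$, in the same order. Use their compressed binary trie \cite{morrison}. It is determined by the set of keys and has height $O(h)$.

To delete, decrease the multiplicity. If it reaches zero, remove the leaf and splice out its parent. Then recompute the ancestors. This yields the trie of the remaining data in time $O(h)$. Repeated insertion builds the trie in time $O(nh)$. If $h=O(\log n)$, radix sort the keys and find the first differing bit of each adjacent pair. The trie is the Cartesian tree of these positions, and all of this takes time $O(n)$.

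\emph{Regime (c).} We follow the construction of \cite{msu}, which rests on the following result \cite{cv}. Given a path with distinct labels in $\{1,\dots,N\}$, a deterministic rule marks a maximal independent set in $\Lambda=O(\log^*N)$ rounds. In each round, every vertex does $O(1)$ work on its own data and that of its neighbors. So a mark depends only on the part of the path within distance $\Lambda$, and $\ell$ consecutive marks can be computed in time $O((\ell+\Lambda)\Lambda)$.

Each level of the tree is a doubly linked list. The lowest is the sorted list of leaves, labelled by their identifiers. A level with at most three nodes is attached to a root. A longer level is marked by the rule and cut just before each marked node. Each piece has two or three nodes, except that the first and last may have one. Each piece receives a parent, which takes the label of its first child. A level with $\ell\ge4$ nodes has at most $\ell/2+1\le3\ell/4$ parents. So the tree has $O(n)$ nodes and height $O(\log(2n))$, and it is built in time $O(n\log n+n\Lambda)$.

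Compare the trees for $D$ and $D_{-i}$. Suppose their lists at some level are $UXV$ and $UX'V$, where $U$ and $V$ consist of identical subtrees and $|X|,|X'|\le\ell$. At the leaves this holds with $\ell=1$. Extend $X$ and $X'$ by $\Lambda+1$ nodes on each side, or up to the end of the list. The pieces that avoid these windows are the same in both lists. At most $(\ell+2\Lambda+2)/2+2=\ell/2+\Lambda+3$ pieces meet each window. By induction we may take $\ell\le2\Lambda+6$ at every level.

Each level is therefore repaired in time $O(\Lambda^2)$. Once either list has at most three nodes, both have $O(\Lambda)$ nodes, and we rebuild the rest of the tree in time $O(\Lambda^2)$. The total is $O(\Lambda^2\log(2n))=O(h)$.
\end{proof}

\subsection{Queries}

\begin{lemma}\label{lem:query}
A uniform datapoint can be drawn in expected time $O(h)$. Given the slice values of a center set $C$, a preparation step taking time $O(Mk(h+\log(2k)))$ computes $W(C)$ and the number of datapoints in every cell. If $W(C)>0$, each of the following then takes expected time $O(h+M\log(2k))$:
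\begin{enumerate}
\item drawing $x\in D$ with probability $q_C(x)/W(C)$, and evaluating $q_C(x)$;
\item when $C=B$, drawing $x$ from the distribution $p$ of \eqref{eq:p}, and evaluating $p(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A uniform point below any node is drawn by descending with probabilities proportional to $S_0$.

For each $j$, sort the values $c^{(j)}$ and form their cells. At each depth of tree $j$, at most two nodes straddle an endpoint of a given cell. So in time $O(h)$ the datapoints of the cell are split into $O(h)$ whole subtrees. If the cell belongs to the value $a$, give each node of these subtrees the implicit weight
\[
S_2-2aS_1+a^2S_0 .
\]
This equals the sum of $\dist_j(x,C)^2$ over the datapoints below the node. Over all $j$ there are $O(Mkh)$ subtrees, and their roots have total weight $MW(C)$. Their values $S_0$ give the cell counts. Build a temporary balanced binary tree of weight sums above these roots.

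Descend by weight from the top of this tree to a leaf, which takes $O(\log(Mkh)+h)$ steps. Datapoint $x$ is reached in tree $j$ with probability $\dist_j(x,C)^2/(MW(C))$. Summing over $j$ gives $q_C(x)/W(C)$.

To draw from $p$, do this with probability $1/2$. Otherwise choose a uniform $j$, a uniform cell of that slice, and a uniform datapoint of that cell. Finally, $q_C(x)$ and $p(x)$ are evaluated from the stored slices of $x$ with one binary search per slice.
\end{proof}

\section{Mathematical Details}\label{app:math}

\subsection{Proof of Theorem~\ref{thm:seed}}

\begin{proof}[Proof (Correctness)]
By \eqref{eq:sandwich}, $W(B)=0$ exactly when $\LL(B)=0$, and the acceptance probability of any proposed point lies in $[1/\kappa,1]$. One trial proposes and accepts $x$ with probability
\[
\frac{q_B(x)}{W(B)}\cdot\frac{\dist(x,B)^2}{\kappa\,q_B(x)}=\frac{\dist(x,B)^2}{\kappa W(B)} .
\]
The right side is also correct when $q_B(x)=0$, since then $\dist(x,B)=0$. So the accepted point has law $\dist(x,B)^2/\LL(B)$, as in $k$-means++. Robustness follows from Lemma~\ref{lem:tree} and Section~\ref{sec:principle}.
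\end{proof}

\begin{proof}[Proof (Runtime)]
Updating the index takes time $O(Mh)$. Seeds are datapoints, so their slices are already stored. Each seed needs at most one preparation step and at most $\kappa$ trials in expectation. A trial uses Lemma~\ref{lem:query} and computes $\dist(x,B)^2$ in time $O(kd)=O(M)$. The expected total is
\[
O\bigl(Mk^2(h+\log(2k))+k\kappa(h+M\log(2k))\bigr).
\]
Substituting $M=O(kd\log(2k))$ and $\kappa=O(k^2)$ gives the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:refine}}

We first show that $p$ dominates every point's share of the loss. We then show that this yields uniform estimates from a sample whose size does not depend on $d$. In both lemmas, $B$ is fixed with $\LL(B)>0$. Write
\[
Z_C=\LL(C)+\LL(B),\qquad S=144k/\gamma^2 .
\]

\begin{lemma}\label{lem:sens}
For every $x\in D$ and every center set $C$, we have $\dist(x,C)^2\le S\,p(x)\,Z_C$.
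\end{lemma}

\begin{proof}
Let $T_j=\sum_{y\in D}\bigl(\dist_j(y,B)^2+\dist_j(y,C)^2\bigr)$. By \eqref{eq:sandwich} the average of the $T_j$ is at most $Z_C$, so at most $M/4$ of them exceed $4Z_C$. Together with Lemma~\ref{lem:half}, this leaves at least $M/4$ indices $j$ with both $T_j\le4Z_C$ and $\dist_j(x,C)\ge\gamma\dist(x,C)$.

Fix such a $j$, and let $b\in B$ be a seed whose cell in slice $j$ contains $x^{(j)}$. Every datapoint $y$ in this cell satisfies
\[
\dist_j(b,C)^2\le2\dist_j(y,B)^2+2\dist_j(y,C)^2 .
\]
Averaging over the cell gives $\dist_j(b,C)^2\le8Z_C/n_j(x)$. Hence
\[
\gamma^2\dist(x,C)^2\le\dist_j(x,C)^2\le2\dist_j(x,B)^2+\frac{16Z_C}{n_j(x)} .
\]
Sum over these indices, extend the sum on the right to all $j$, and divide by $M$. By \eqref{eq:p},
\[
\frac{\gamma^2}4\dist(x,C)^2\le2q_B(x)+\frac{16Z_C}M\sum_j\frac1{n_j(x)}\le\bigl(4W(B)+32kZ_C\bigr)p(x).
\]
Since $W(B)\le\LL(B)\le Z_C$, the right side is at most $36kZ_C\,p(x)$.
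\end{proof}

We use two published facts. Below, all $\sigma_i$ and $\sigma_{il}$ are independent uniform signs.

\emph{Uniform convergence} \cite[Theorem 3.3]{mrt}, applied to $f$ and to $1-f$. Let $\mathcal F$ be a class of $[0,1]$-valued functions and let $X_1,\dots,X_s$ be i.i.d. With probability at least $1-\eta$,
\begin{equation}\label{eq:rad}
\sup_{f\in\mathcal F}\Bigl|\frac1s\sum_if(X_i)-\E f\Bigr|\le\frac2s\,\E\sup_{f\in\mathcal F}\sum_i\sigma_if(X_i)+\sqrt{\frac{\ln(2/\eta)}{2s}} .
\end{equation}

\emph{Vector contraction} \cite{maurer}. Let $C$ range over a countable set. Suppose real functions $\psi_i$ and vector functions $\phi_i$ satisfy $|\psi_i(C)-\psi_i(C')|\le K\|\phi_i(C)-\phi_i(C')\|_2$. Then
\begin{equation}\label{eq:maurer}
\E\sup_C\sum_i\sigma_i\psi_i(C)\le\sqrt2K\;\E\sup_C\sum_{i,l}\sigma_{il}\,\phi_i(C)_l .
\end{equation}

\begin{lemma}\label{lem:unif}
For $\eta\in(0,1/2]$ there is $s=O\bigl(S^2\eta^{-2}(k^4+\ln(2/\eta))\bigr)$, independent of $D$ and $B$, such that with probability at least $1-\eta$, every center set $C$ satisfies $|\widehat\LL(C)-\LL(C)|\le\eta Z_C$.
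\end{lemma}

\begin{proof}
Put $f_C(x)=\dist(x,C)^2/(S\,p(x)Z_C)$. By Lemma~\ref{lem:sens}, $f_C$ takes values in $[0,1]$. Its mean under $p$ is $\LL(C)/(SZ_C)$, and its sample mean is $\widehat\LL(C)/(SZ_C)$. By continuity we may restrict $C$ to rational centers. By \eqref{eq:rad}, it suffices to prove that every fixed sample satisfies
\begin{equation}\label{eq:goal}
\E_\sigma\sup_C\sum_i\sigma_if_C(X_i)=O(k^2\sqrt s).
\end{equation}
Split the sample into at most $k$ groups according to the nearest seed in $\R^d$. The supremum of a sum is at most the sum of the suprema. So it is enough to prove a bound of $O(k\sqrt s)$ for the group of one seed $b$.

For $i$ in this group, let
\[
\lambda_i=(S\,p(X_i))^{-1/2},\qquad z_i=\lambda_i(X_i-b)/\sqrt{Z_B}.
\]
Then $\|z_i\|^2=f_B(X_i)\le1$. List $C$ as $c_1,\dots,c_k$, with repetitions if needed. Write $b-c_l=\sqrt{Z_C}\,r_le_l$ with $r_l\ge0$ and $\|e_l\|=1$. Put $\theta=\sqrt{Z_B/Z_C}$, which is at most $\sqrt2$. Then
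\[
f_C(X_i)=\min_l\|\theta z_i+\lambda_ir_le_l\|^2 .
\]
Let $t_{il}=\min\{\lambda_ir_l,3\}$. If $\lambda_ir_l>3$, the $l$-th term is at least $(3-\sqrt2)^2>1$, both before and after $\lambda_ir_l$ is replaced by $t_{il}$. The minimum is at most $1$, so these replacements do not change it. Thus
\[
f_C(X_i)=\min_l\bigl(\theta^2\|z_i\|^2+2\theta\,t_{il}\ip{z_i}{e_l}+t_{il}^2\bigr).
\]
This is a Lipschitz function, with an absolute constant, of the vector
\[
\phi_i(C)=\bigl(\theta,\ t_{i1},\dots,t_{ik},\ \ip{z_i}{e_1},\dots,\ip{z_i}{e_k}\bigr)\in[0,\sqrt2]\times[0,3]^k\times[-1,1]^k .
\]
Apply \eqref{eq:maurer} and bound the $2k+1$ coordinates separately.
\begin{itemize}
\item The coordinate $\theta$ contributes at most $\sqrt2\,\E|\sum_i\sigma_i|\le\sqrt{2s}$.
\item A coordinate $\ip{z_i}{e_l}$ contributes at most $\E\|\sum_i\sigma_iz_i\|\le\sqrt s$.
\item For a coordinate $t_{il}$, order the group by decreasing $\lambda_i$. This order does not depend on $C$, and along it $t_{il}$ is nonincreasing with values in $[0,3]$. Summation by parts gives $\sum_i\sigma_it_{il}\le3\max_u|\sum_{i\le u}\sigma_i|$. By Doob's $L^2$ inequality, the expectation is at most $6\sqrt s$.
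\end{itemize}
The group contributes $O(k\sqrt s)$, which proves \eqref{eq:goal}.
\end{proof}

To prove the proposition, take $s$ from Lemma~\ref{lem:unif} with
\[
\eta=\frac{\delta}{(8+\kappa^2)(8\ln k+16)} .
\]
Then $s=\mathrm{poly}(k/\delta)$.

\begin{proof}[Proof (Loss)]
Condition on $B$, and let $\LL$ be the loss of the output. If $\LL(B)=0$, then $\LL=0$. Otherwise we claim that, for every sample,
\begin{equation}\label{eq:guard}
\LL\le\min\{\LL(\widehat C),\ \kappa^2\LL(B)\}.
\end{equation}
If $\widehat C$ is returned, then $\LL(\widehat C)\le\kappa W(\widehat C)\le\kappa^2W(B)\le\kappa^2\LL(B)$. If $B$ is returned, then $\LL(B)\le\kappa W(B)<W(\widehat C)\le\LL(\widehat C)$. This proves \eqref{eq:guard}.

Let $C^*$ be optimal. On the event of Lemma~\ref{lem:unif}, using $\LL^*\le\LL(B)$, we have
\[
(1-\eta)\LL(\widehat C)-\eta\LL(B)\le\widehat\LL(\widehat C)\le\rho\widehat\LL(C^*)\le\rho\bigl(\LL^*+2\eta\LL(B)\bigr).
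\]
Since $\rho\ge1$ and $1/(1-\eta)\le1+2\eta\le2$, this gives $\LL(\widehat C)\le\rho(\LL^*+8\eta\LL(B))$. The event fails with probability at most $\eta$. By \eqref{eq:guard},
\[
\E[\LL\mid B]\le\rho\bigl(\LL^*+(8+\kappa^2)\,\eta\,\LL(B)\bigr).
\]
By Theorem~\ref{thm:seed}, $B$ satisfies \eqref{eq:av}. Taking expectations yields $\E\LL\le(1+\delta)\rho\LL^*$.
\end{proof}

\begin{proof}[Proof (Correctness and Runtime)]
The metadata is $I(D)$ and the model is redrawn after every request, so the operation is robust by Section~\ref{sec:principle}.

Beyond the cost in Theorem~\ref{thm:seed} and the solver, we use two preparation steps, for $B$ and $\widehat C$, and $s$ draws from $p$. By linearity, the slices of $\widehat C$ are weighted means of the stored slices of the sample. They are therefore found in time $O(sM)$, without multiplying by $G$. By Lemma~\ref{lem:query}, the total is $\mathrm{poly}(k/\delta)\cdot dh$.
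\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Use the exhaustive $1$-solver. For fixed $k$ and $\delta$, the sample size is constant, so the solver takes time $O(d)$. Part (iii) uses Proposition~\ref{prop:refine} in regime (c). For parts (i) and (ii), put
\[
\delta'=\delta/7,\qquad \Delta=\lceil5/(\epsilon\sqrt\delta)\rceil .
\]
Round each coordinate to the nearest multiple of $1/\Delta$, by a fixed rule. After scaling by $\Delta$, apply Proposition~\ref{prop:refine} with accuracy $\delta'$, in regime (a) or (b) respectively. Then scale the centers back.

\begin{proof}[Proof (Correctness)]
Rounding acts on each point separately, so it commutes with deletion. Robustness follows from Proposition~\ref{prop:refine}. In particular, conditioned on the past, each model has the law of one trained afresh. It therefore suffices to bound the loss of a freshly trained model.
\end{proof}

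\begin{proof}[Proof (Runtime)]
From any state, any request takes expected time $O(dh)$. So $m$ adaptive requests take expected time $O(mdh)$. In the three parts, $h$ is $O(d\log(1/\epsilon))$, $O(\log(nd/\epsilon))$ and $O(\log n\,(\log^*n)^2)$, respectively.
\end{proof}

\begin{proof}[Proof (Loss)]
Part (iii) is immediate. For the other parts, let $\widetilde\LL$ be the loss on the rounded data, and let $\zeta=\sqrt{nd}/(2\Delta)$. By the triangle inequality, every center set $C$ satisfies
\[
\bigl|\LL(C)^{1/2}-\widetilde\LL(C)^{1/2}\bigr|\le\zeta .
\]
So each of $\LL(C)$ and $\widetilde\LL(C)$ is at most $1+\delta'$ times the other, plus $(1+1/\delta')\zeta^2$. Apply this to the output, then apply Proposition~\ref{prop:refine}, and then apply it again to an optimal center set for $\LL$. This gives
\[
\E\LL\le(1+\delta')^3\LL^*+\bigl((1+\delta')^2+1\bigr)(1+1/\delta')\zeta^2\le(1+\delta)\LL^*+\frac{24\zeta^2}{\delta}.
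\]
The last term equals $6nd/(\delta\Delta^2)$, which is at most $\frac14nd\epsilon^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:amort}}

\begin{proof}
Use part (i) of Theorem~\ref{thm:main}. Here $M=O(1)$ and $h=O(\log n)$, and $G$ is found in constant time. By Lemma~\ref{lem:tree} and Proposition~\ref{prop:refine}, training takes expected time $O(n)$. The deletions take expected time $O(m\log n)$. Dividing by $m=\Theta(n^\alpha)$ gives $O(n^{1-\alpha}+\log n)=O(n^{1-\alpha})$.
\end{proof}

\end{document}
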